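# Shattering and Balance: The Exact Limits of Label Distribution Learning for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label Distribution Learning (LDL) fits a whole label distribution, although a classifier uses only the top label(s). Existing theory of this objective inconsistency gives sufficient conditions for particular models. We determine exactly what can be learned. For every model with a compact set of values, every continuous loss, and every continuous annotation channel with finitely many outcomes, we prove a single-letter formula for the limit of the distribution-free minimax risk. The same structures determine the sample complexity up to a polynomial. Three consequences follow. First, the Bayes classifier of a model is learnable if and only if every set of label distributions that the model shatters has a common top label. Second, the inconsistency can be removed: one learner, given single labels and no objective, predicts label distributions that are asymptotically minimax for all classification objectives at once. Third, the best $L_1$-norm fit, in contrast, cannot be attained with any fixed number of annotators. We also give a margin dimension that controls the sample complexity of classification almost linearly, with polylogarithmic dependence on the number of labels.

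**Index Terms**—Label Distribution Learning (LDL), Classification, Learnability, Indirect Supervision, Minimax Risk

## 1 Introduction

An ambiguous instance receives different labels from different annotators. Label Distribution Learning (LDL) [2] describes such an instance by a probability vector over the labels. To classify with LDL, one chooses a model, fits it to the annotations, and reports the top label(s) of the fitted distribution.

Fitting and reporting pursue different goals. Wang, Geng, and Xue [1] studied this *objective inconsistency*. They bounded the excess error probability by the $L_1$-norm loss, and they corrected the fit by re-weighting and large margin. Their work leaves three basic questions. Which models allow classification to be learned? Must training be adapted to the test objective? What do additional annotators contribute?

Two examples show what an answer must account for. Suppose that the label distribution at each instance may be either $[0.6,0.3,0.1]^\top$ or $[0.6,0.1,0.3]^\top$, with no relation between instances. Then the distributions cannot be learned, but the top label is known. Suppose instead that the choices are $[\frac12,\frac12,0]^\top$, $[0,\frac12,\frac12]^\top$, and $[\frac12,0,\frac12]^\top$. Any two of them share a top label, and yet no learner can guarantee an excess error below $1/6$. In addition, annotators reveal only samples from a label distribution, so very different targets may produce identically distributed data.

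This paper proves that these two phenomena, free choice across instances and indistinguishable annotations, are the only obstacles to distribution-free learning. We call them *shattering* and *balance*. First, we combine them into an exact formula for the limiting minimax risk. It covers LDL and also noisy, partial, and complementary labels, and it does not require the loss to be estimable from the data. Second, we use the formula to answer the three questions. Third, we show that re-weighting and large margin suffice for every model whose classifier is learnable, provided that the prediction may leave the model. The results are statistical, and our learners are not computationally efficient.

Section 2 discusses earlier work. Section 3 states the formula and the learner, and Section 4 applies them to classification. Section 5 gives further analysis, and Section 6 concludes. All proofs are in the Supplementary Material.

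## 2 Related Work

We discuss LDL, characterizations of learnability, and indirect supervision in turn.

Gao *et al.* [3] noticed the objective inconsistency in age estimation. Wang and Geng [4] and Wang *et al.* [1] derived generalization bounds for specific LDL models. These bounds are one-sided, so they do not say when classification is impossible.

Kearns and Schapire [5] distinguished learning the probabilities of a binary label from learning a good decision rule. Alon *et al.* [6] characterized the first task by fat-shattering, Simon [7] gave lower bounds for both, and Aiyer *et al.* [8] recently obtained scale-optimal results for real-valued classes. For two labels, the learnability of the decision rule follows from the theories of partial concepts [9] and comparative learning [10]. The closest result to ours is due to Bressan *et al.* [11]. They characterized the attainable losses for deterministic classes whose finitely many labels are observed exactly. In that case our formula has a single row and agrees with theirs. When losses can be estimated from the data, the reduction of Hopkins *et al.* [12] transfers such results to noisy labels. Our theorem makes no such assumption, and for that reason it needs several rows.

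For indirect supervision, Wang *et al.* [13] gave sufficient conditions for learnability, and Hanneke *et al.* [14] studied feedback models with multiple correct answers. Rustichini [16] determined what is achievable under partial monitoring in repeated games, where there are no instances and no model. Omnipredictors [15] serve many losses at once, relative to a hypothesis class that can be learned. Our Theorem 4 applies to every model, including those that cannot be learned.

We borrow several tools. The learner is a leave-one-out strategy in the spirit of [17]. The lower bound combines the methods of Assouad and Le Cam [18]. The upper bound uses a two-level version of the pinning argument [19], [20] and a probabilistic form of the lemmas of Pajor [21] and Karpovsky and Milman [22]. Shattered sets are analogous to the independence tuples of Kerr and Li [23].

## 3 The Shattering and Balance Approach

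We first fix the setting, then state the main theorem, and finally describe the learner.

### 3.1 Preliminaries

Let $\mathcal X$ be an arbitrary input space, $\mathcal Y=\{y_1,\dots,y_m\}$ the label space with $m\ge2$, and $\Delta$ the simplex of label distributions. An LDL model is a nonempty set $\mathcal G$ of functions $\mathcal X\to\Delta$. We write TV for total variation distance.

We work in a more general setting, which has four ingredients.

1) A compact metric space $\mathcal Z$ of *states*.
2) A nonempty *model* $\mathcal F$ of functions $\mathcal X\to\mathcal Z$.
3) A *channel*, which assigns to each state $z$ a distribution $W_z$ on a finite set $\mathcal O$ of annotations.
4) A set $\mathcal A$ of *actions* and a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$.

We assume that $z\mapsto W_z$ (in TV) and all maps $z\mapsto\ell(a,z)$ are 1-Lipschitz. Any continuous channel and any bounded equicontinuous loss meet these conditions after an affine rescaling of the loss and an equivalent change of metric. Table 1 gives examples.

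TABLE 1
Examples of the setting.

| Problem | State at $x$ | Annotation | Loss of action $a$ |
|---|---|---|---|
| Classification with $k$ annotators | $p=g(x)$ | $k$ independent labels from $p$ | $\max_y p_y-p_a$ |
| Best $L_1$-norm fit to an arbitrary $\eta$ | $(p,p')=(\eta(x),g(x))$ | $k$ independent labels from $p$ | $\Vert a-p\Vert_1-\Vert p'-p\Vert_1$ |
| Competing with classifiers $h\in\mathcal H$ | $(p,y)=(g(x),h(x))$ | One label from $p$ | $p_y-p_a$ |
| Noisy, partial, or complementary labels | True label and unknown transition matrix | A label or a label set | 0/1 loss |

The learner receives $n$ independent pairs $(x_i,o_i)$, where $x_i\sim\mathcal D_{\mathcal X}$ and $o_i\sim W_{f(x_i)}$ for an unknown $f\in\mathcal F$. Given a test instance $x\sim\mathcal D_{\mathcal X}$, it chooses a possibly random action $\hat a$. The minimax risk and its limit are

$$R_n=\inf_{\text{learner}}\ \sup_{f\in\mathcal F,\ \mathcal D_{\mathcal X}}\mathbb E\,\ell(\hat a,f(x)),\qquad R_\infty=\lim_{n\to\infty}R_n .$$

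The limit exists because $R_n$ is nonincreasing. To avoid measurability questions, we let $\mathcal D_{\mathcal X}$ range over countably supported distributions. The proofs apply to any other distribution for which the learners are measurable.

For a finitely supported distribution $\mu$ on $\mathcal Z$, let $W_\mu=\mathbb E_{z\sim\mu}W_z$ and $\varphi(\mu)=\inf_a\mathbb E_{z\sim\mu}\ell(a,z)$.

### 3.2 Relation between Learnability and Shattering

**Definition 1** (Balance)**.** A *configuration* is a tuple $\tau=(\mu_1,\dots,\mu_r)$ of finitely supported distributions on $\mathcal Z$, called *rows*. Its value is $\operatorname{val}(\tau)=\varphi(\frac1r\sum_j\mu_j)$. It is *$\delta$-balanced* if $\mathrm{TV}(W_{\mu_j},W_{\mu_{j'}})\le\delta$ for all $j,j'$, and *balanced* if it is 0-balanced.

**Definition 2** (Shattering)**.** Let $\tau^i=(\mu^i_1,\dots,\mu^i_r)$ for $i\in[D]$. The model $\mathcal F$ *$\delta$-shatters* $\tau^1,\dots,\tau^D$ if there are instances $x_1,\dots,x_D$, not necessarily distinct, with the following property. For every row $j$ and every choice of $z_i\in\operatorname{supp}\mu^i_j$, some $f\in\mathcal F$ has $\operatorname{dist}(f(x_i),z_i)\le\delta$ for all $i$. The model *shatters* $\tau$ if it $\delta$-shatters $D$ copies of $\tau$ for every $D$ and every $\delta>0$.

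That is, an adversary selects one row for all instances and then chooses freely within that row at each instance. Balance hides the row, and the free choice hides the state of a new instance.

**Theorem 1** (Exact Limit of Distribution-Free Learning)**.** *For every model, channel, and loss,*

$$R_\infty=\sup\{\operatorname{val}(\tau):\ \tau\text{ is balanced and shattered by }\mathcal F\}. \tag{1}$$

Eq. (1) separates the three parts of a learning problem. The model decides what is shattered, the annotations decide what is balanced, and the objective decides the value. No constant factor is lost. The lower bound holds even when $\mathcal D_{\mathcal X}$ is known, so unlabeled data never changes the limit.

The same structures govern finite samples. Let $\operatorname{Dim}_v$ be the supremum of all $D$ such that $\mathcal F$ $(1/D)$-shatters some $D$ configurations that are $(1/D)$-balanced and have value at least $v$. Set $\operatorname{Dim}_v=0$ if there is no such $D$.

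**Theorem 2** (Sample Complexity)**.** *If $\operatorname{Dim}_v\ge1$, then $R_n\ge v-(n+2)^2/\operatorname{Dim}_v$ for every $n$. Conversely, if $D=\operatorname{Dim}_v+1$ is finite and $0<\varepsilon\le1$, then $R_n\le v+\varepsilon$ for*

$$n\ge\operatorname{poly}(D,\,1/\varepsilon,\,|\mathcal O|,\,\ln K,\,\ln K_{\mathcal A}).$$

*Here $K$ is the size of an $\frac{\varepsilon}{8D}$-net of $\mathcal Z$, $K_{\mathcal A}$ is the size of an $\frac\varepsilon8$-net of the functions $\ell(a,\cdot)$ in the supremum norm, and the polynomial is universal.*

Thus, in this setting, every distribution-free lower bound can be obtained from shattering and balance, up to a polynomial.

### 3.3 Algorithm Formulation

Let $N=n+1$, and let $\mathcal A'\subseteq\mathcal A$ be a finite net, which exists by the Arzelà–Ascoli theorem. Fix a sequence $\mathbf x=(x_1,\dots,x_N)$. A *strategy* $\sigma$ maps a position $i$ and the annotations $o_{-i}$ of the other positions to a random action in $\mathcal A'$. Consider the game

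$$\Gamma(\mathbf x)=\min_\sigma\ \sup_{f\in\mathcal F}\ \frac1N\sum_{i=1}^N\mathbb E\,\ell\big(\sigma(i,o_{-i}),f(x_i)\big). \tag{2}$$

**Algorithm 1** The leave-one-out learner

```
Input: n annotated instances and a test instance x
Output: an action for x
1: insert x at a uniformly random position i of the training sequence
2: find an optimal strategy of game (2) for the resulting sequence
3: return the action that this strategy draws at position i
```

The strategy in line 2 depends only on the sequence, which is i.i.d. and independent of $i$. Hence $R_n\le\sup_{\mathbf x}\Gamma(\mathbf x)$.

The main work is to extract configurations from a hard prior for the game. First, revealing a moderate number of states makes the remaining states almost independent, which produces shattering. Second, a much larger number of annotations exhausts what annotations can tell about the revealed states. Independent posterior guesses of the revealed states therefore give balanced rows. Third, a random set of instances is shattered by all these rows together.

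## 4 Theoretical Results

This section returns to an LDL model $\mathcal G$. We say that $\mathcal G$ *shatters* a finite set $P\subseteq\Delta$ if it shatters a one-row configuration with support $P$.

An *objective* $c$ is a finite set of decisions $b$ with cost vectors $c_b\in[0,1]^m$. Single-Label Learning (SLL) has $c_b(y)=\mathbb I(y\ne b)$. Top-$t$ prediction has $c_b(y)=\mathbb I(y\notin b)$, where $b$ ranges over sets of $t$ labels. Let $c^*(p)=\min_b c_b\cdot p$. When the true label distribution function is $\eta$, a classifier $h$ has risk $L_c(h)=\mathbb E[c_{h(x)}\cdot\eta(x)]$, and the Bayes risk is $L_c^*=\mathbb E\,c^*(\eta(x))$. Define

$$V(\mathcal G,c)=\sup_{\mu:\ \mathcal G\text{ shatters }\operatorname{supp}\mu}\Big[c^*\big(\mathbb E_{p\sim\mu}\,p\big)-\mathbb E_{p\sim\mu}\,c^*(p)\Big]. \tag{3}$$

### 4.1 Exact Excess Risk of Classification

**Theorem 3** (Learnability of LDL and of Classification)**.** *Let $\eta\in\mathcal G$, and let each instance be labeled by $k\ge1$ annotators.*

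1) *The minimax value of $\mathbb E L_c(\hat h)-L_c^*$ tends to $V(\mathcal G,c)$, whatever $k$ is.*
2) *This limit is zero if and only if every shattered set has a common optimal decision.*
3) *The minimax $L_1$-norm loss tends to zero if and only if no two-element set is shattered.*

Theorem 3 locates the objective inconsistency. LDL forbids all shattered pairs, whereas SLL forbids only shattered sets with no common top label. The second example of Section 1 has $V=1/6$, so pairs alone do not decide SLL when $m\ge3$.

### 4.2 One Label Distribution for All Objectives

For a predicted label distribution function $\hat g$, let $\hat g_c$ be the classifier that takes an optimal decision for $\hat g(x)$, under any fixed rule for ties.

**Theorem 4** (Removal of the Objective Inconsistency)**.** *For every model $\mathcal G$ and $\varepsilon>0$, there are $n$ and a learner that maps $n$ singly labeled instances to a randomized label distribution function $\hat g$ with the following property. For every objective $c$, every $\eta:\mathcal X\to\Delta$, and every $\mathcal D_{\mathcal X}$,*

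$$\mathbb E L_c(\hat g_c)-L_c^*\le V(\mathcal G,c)+\inf_{g\in\mathcal G}\mathbb E\|g(x)-\eta(x)\|_1+\varepsilon. \tag{4}$$

The bound has three terms. By Theorem 3, the first is unavoidable even for a learner that knows $c$ and has many annotators. The second is an $L_1$-norm term as in [1], but it is evaluated at the best member of the model, which may be impossible to find. The third is arbitrarily small. In particular, a single training run succeeds for every objective for which any method could succeed.

### 4.3 Margin Bounds on Error Probability

For SLL, a direct argument gives much better rates than Theorem 2. Fix a margin $\rho\in(0,\frac12)$. The *top list* of $p\in\Delta$ is

$$T_\rho(p)=\{y:\ p_y\ge\textstyle\max_{y'}p_{y'}-\rho\}$$

if $\max_yp_y>2\rho$, and $T_\rho(p)=\mathcal Y$ otherwise. Every list other than $\mathcal Y$ has at most $\lambda=\min(m,\lfloor1/\rho\rfloor)$ labels.

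The *margin dimension* $\operatorname{MD}_\rho(\mathcal G)$ is the supremum of all $D$ for which there are instances $x_1,\dots,x_D$ and nonempty families of lists $\mathcal B_1,\dots,\mathcal B_D$ with two properties. Each $\mathcal B_i$ has empty intersection, and each element of $\prod_i\mathcal B_i$ equals $(T_\rho(g(x_i)))_{i\le D}$ for some $g\in\mathcal G$.

**Theorem 5** (Margin Bounds for SLL)**.** *Let $N=n+1$. There is a learner that uses $n$ single labels and satisfies, for every $\eta$ and $\mathcal D_{\mathcal X}$,*

$$\mathbb E L(\hat h)-L^*\le\inf_{g\in\mathcal G}\mathbb E\|g(x)-\eta(x)\|_1+2\rho+\lambda(\lambda+1)\ln\big(2(m+1)N\big)\sqrt{\frac{\operatorname{MD}_\rho(\mathcal G)}{2N}} .$$

*Conversely, suppose that $8(\lambda+1)(kn+1)\ln m\le\operatorname{MD}_\rho(\mathcal G)$. Then every learner with $k$ annotators has expected excess error at least $\rho/(4(\lambda+1))$ for some $\eta\in\mathcal G$ and some $\mathcal D_{\mathcal X}$.*

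Up to a change of scale, powers of $1/\rho$, and logarithms, the sample complexity is therefore linear in the margin dimension. The learner uses both remedies proposed in [1]. The margin reduces the model to a small set of classifiers, and exponential re-weighting combines them.

## 5 Further Analysis

### 5.1 How Many Annotators Does the $L_1$-norm Loss Need?

Classification needed only one row in Eq. (1). The $L_1$-norm objective needs more, because it cannot be estimated from finitely many annotators.

**Theorem 6** (Price of the $L_1$-norm Fit)**.** *Let $m=2$ and let $\mathcal X$ be infinite. Suppose that $\mathcal G$ contains all constant functions with positive entries and shatters no two-element set. With $k$ annotators and arbitrary $\eta$, the minimax value of $\mathbb E\|\hat g(x)-\eta(x)\|_1-\inf_{g\in\mathcal G}\mathbb E\|g(x)-\eta(x)\|_1$ tends to a limit between $C_1/k$ and $C_2/k$, where $C_1,C_2>0$ are absolute constants.*

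The maximum entropy model with an intercept satisfies these hypotheses in any finite dimension. Its best $L_1$-norm fit is thus unattainable with any fixed number of annotators, although one annotator attains the classification guarantee (4) of that fit. The order $1/k$ comes from moment matching, as in [24].

### 5.2 Can the Prediction Stay inside the Model?

**Proposition 1.** *There is a model with $m=2$ and $V(\mathcal G,\mathrm{SLL})=0$ for which every learner that outputs a member of $\mathcal G$ has worst-case excess error at least $1/2$ for every $n$, even from exact label distributions.*

No choice of loss, weights, or margin can therefore replace Theorems 4 and 5 if the fitted function must belong to the model.

### 5.3 Why Must the Label Space Be Finite?

**Proposition 2.** *For every $k\ge1$, there is a model with countably many labels whose limiting SLL excess error is zero with $k+1$ annotators and at least $1/3$ with $k$ annotators.*

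## 6 Conclusion

We determined the limiting minimax risk of distribution-free learning for arbitrary models under indirect supervision. For LDL, the formula identifies the models that allow classification, shows that training need not depend on the test objective, and shows that additional annotators can improve the limiting fit but not the limiting classification risk.

Three questions remain.

1) What is the smallest degree of the polynomial in Theorem 2?
2) What replaces Eq. (1) for infinite label spaces?
3) For which models can the learner of Theorem 4 be made efficient?

## References

[1] J. Wang, X. Geng, and H. Xue, "Re-weighting large margin label distribution learning for classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, doi:10.1109/TPAMI.2021.3082623.

[2] X. Geng, "Label distribution learning," *IEEE Trans. Knowl. Data Eng.*, vol. 28, no. 7, 2016.

[3] B. Gao, H. Zhou, J. Wu, and X. Geng, "Age estimation using expectation of label distribution learning," in *Proc. IJCAI*, 2018.

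[4] J. Wang and X. Geng, "Theoretical analysis of label distribution learning," in *Proc. AAAI*, 2019.

[5] M. Kearns and R. Schapire, "Efficient distribution-free learning of probabilistic concepts," *J. Comput. Syst. Sci.*, vol. 48, 1994.

[6] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, 1997.

[7] H. U. Simon, "General bounds on the number of examples needed for learning probabilistic concepts," *J. Comput. Syst. Sci.*, vol. 52, 1996.

[8] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[9] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. FOCS*, 2021.

[10] L. Hu and C. Peale, "Comparative learning: A sample complexity theory for two hypothesis classes," in *Proc. ITCS*, 2023.

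[11] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen, "A fine-grained characterization of PAC learnability," in *Proc. COLT*, 2025.

[12] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. COLT*, 2022.

[13] K. Wang, Q. Ning, and D. Roth, "Learnability with indirect supervision signals," in *Proc. NeurIPS*, 2020.

[14] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, "PAC learning with multiple correct answers," arXiv:2611.05133, 2026.

[15] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," in *Proc. ITCS*, 2022.

[16] A. Rustichini, "Minimizing regret: The general case," *Games Econ. Behav.*, vol. 29, 1999.

[17] D. Haussler, N. Littlestone, and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, vol. 115, 1994.

[18] B. Yu, "Assouad, Fano, and Le Cam," in *Festschrift for Lucien Le Cam*. Springer, 1997.

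[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[21] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[22] M. Karpovsky and V. Milman, "Coordinate density of sets of vectors," *Discrete Math.*, vol. 24, 1978.

[23] D. Kerr and H. Li, "Independence in topological and C\*-dynamics," *Math. Ann.*, vol. 338, 2007.

[24] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *Proc. NIPS*, 2017.

[25] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[26] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

## Supplementary Material

### A. Three Lemmas

**Lemma 1.** *If $\mathcal F$ $\delta$-shatters $D$ configurations that are $\delta$-balanced and have value at least $v$, then $R_n\ge v-(2n+1)\delta-n(n+1)/(2D)$.*

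*Proof.* Draw a row $j$ uniformly, draw $z_i\sim\mu^i_j$ independently, and take the function $f$ given by Definition 2. Let $\mathcal D_{\mathcal X}$ be the law of $x_i$ for a uniform index $i$. Reveal the training indices $i_1,\dots,i_n$ and the test index $i_0$ to the learner. They are distinct except with probability at most $n(n+1)/(2D)$.

Fix distinct indices and condition on $(j,z_{i_0})$. Replacing each $W_{f(x_{i_t})}$ by $W_{z_{i_t}}$ changes the law of the annotations by at most $n\delta$ in TV. The resulting law is $\bigotimes_tW_{\mu_j^{i_t}}$. By balance, it is within $n\delta$ of $\bigotimes_tW_{\mu_1^{i_t}}$, which does not depend on $(j,z_{i_0})$. Under this last law, $\mathbb E\,\ell(\hat a,z_{i_0})\ge\operatorname{val}(\tau^{i_0})\ge v$. Replacing $z_{i_0}$ by $f(x_{i_0})$ costs at most another $\delta$. ∎

Say that $\mathcal H\subseteq[s]^M$ *covers* $S\subseteq[M]$ if its projection on $S$ is all of $[s]^S$. The empty set is covered exactly when $\mathcal H\neq\emptyset$.

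**Lemma 2.** *If $S$ contains each index independently with probability $1/s$, then $\mathbb P(\mathcal H\text{ covers }S)\ge|\mathcal H|/s^M$.*

*Proof.* We use induction on $M$, the case $M=0$ being clear. Let $\mathcal H_l\subseteq[s]^{M-1}$ be the section of $\mathcal H$ with last coordinate $l$. Put $S'=S\setminus\{M\}$, and let $w$ be the number of sections that cover $S'$. If $w\ge1$, then $\mathcal H$ covers $S'$. If $w=s$, then it covers $S'\cup\{M\}$. Given $S'$, the probability of covering $S$ is thus at least

$$(1-1/s)\,\mathbb I(w\ge1)+(1/s)\,\mathbb I(w=s)\ge w/s .$$

By induction, $\mathbb Ew\ge\sum_l|\mathcal H_l|/s^{M-1}$, which proves the claim. ∎

The next lemma is the core of the paper. Fix $\varepsilon,\delta\in(0,1]$ and $D\ge1$. Let $\mathcal A'$ be an $\varepsilon/8$-net of the functions $\ell(a,\cdot)$ with at most $K_{\mathcal A}$ elements, and fix an $\varepsilon\delta/8$-net of $\mathcal Z$ with at most $K$ elements, where $K,K_{\mathcal A}\ge2$. Set

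$$r=\Big\lceil\frac{32\ln K_{\mathcal A}}{\varepsilon^2}\Big\rceil,\qquad\kappa=\frac{\varepsilon\delta}{32r},\qquad s=\Big\lceil\frac{|\mathcal O|}{\kappa^2}\Big\rceil,$$

$$M=\Big\lceil\frac{8sD}{\varepsilon}\Big\rceil,\qquad T=\Big\lceil\frac{8rsM^2\ln K}{\varepsilon}\Big\rceil,\qquad U=\Big\lceil\frac{T\ln K}{\kappa^2}\Big\rceil .$$

Note that $r$ depends on neither $D$ nor $\delta$.

**Lemma 3.** *If $n\ge T+M+U$, then $\mathcal F$ $\delta$-shatters $D$ configurations with $r$ rows that are $\delta$-balanced and have value at least $R_n-\varepsilon$.*

*Proof.* Define $\varphi'$ like $\varphi$, with the minimum taken over $\mathcal A'$. Then $\varphi\le\varphi'\le\varphi+\varepsilon/8$.

*Step 1: a hard prior.* Since $R_n\le\sup_{\mathbf x}\Gamma(\mathbf x)$, some sequence has $\Gamma(\mathbf x)>R_n-\varepsilon/8$. The strategies form a compact polytope, and each $f$ has an affine payoff on it. By compactness, finitely many functions $f$ already force a payoff above $R_n-\varepsilon/8$. The minimax theorem then gives a finitely supported prior on $f$ such that, with $z_i=f(x_i)$,

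$$\frac1N\sum_{i=1}^N\mathbb E\,\varphi'\big(\operatorname{law}(z_i\mid o_{-i})\big)\ge R_n-\varepsilon/8. \tag{5}$$

Let $\hat z_i$ be a nearest point to $z_i$ in the net of $\mathcal Z$.

*Step 2: two levels of conditioning.* Draw $t\in\{0,\dots,T-1\}$ and $u\in\{0,\dots,U-1\}$ uniformly and independently. Then draw uniformly random disjoint sets $I,J,B\subseteq[N]$ of sizes $t,u,M$. These choices are independent of $f$ and of the annotations. Put

$$\omega=(I,J,B,o_J),\qquad\xi=\hat z_I .$$

Let $P_{\omega,\xi}$ be the conditional law of $\hat z_B$, and let $\mu^i_{\omega,\xi}$, $i\in B$, be its marginals. In expectations involving a single index, $i$ is uniform in $B$.

Let $h(t,u)\in[0,\ln K]$ be the average of the conditional entropy $H(\hat z_i\mid\hat z_I,o_J)$ over disjoint $\{i\},I,J$ with $|I|=t$ and $|J|=u$. The divergence of a joint law from the product of its marginals is the sum of the marginal entropies minus the joint entropy. The chain rule, applied in a random order on $B$, therefore gives

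$$\mathbb E\,\mathrm{KL}\Big(P_{\omega,\xi}\,\Big\|\,\bigotimes_{i\in B}\mu^i_{\omega,\xi}\Big)=\sum_{e=0}^{M-1}\mathbb E\big[h(t,u)-h(t+e,u)\big]\le\frac{M^2\ln K}{2T}. \tag{6}$$

The inequality holds because the sum over $t$ of the $e$th difference telescopes to at most $e\ln K$.

Similarly, let $\iota(t,u)$ be the average conditional mutual information between $\hat z_I$ and $o_i$ given $o_J$. By the chain rule, $\sum_{u<U}\iota(t,u)$ is the average information that $U$ annotations carry about $\hat z_I$. This is at most $T\ln K$. Pinsker's and Jensen's inequalities give

$$\mathbb E\,\mathrm{TV}\big(\operatorname{law}(o_i\mid\omega,\xi),\operatorname{law}(o_i\mid\omega)\big)\le\sqrt{\frac{T\ln K}{2U}}\le\kappa. \tag{7}$$

Finally, $i$ is uniform in $[N]$, and $o_J$ is part of $o_{-i}$. Discarding annotations cannot lower a Bayes risk, so Eq. (5) implies

$$\mathbb E\,\varphi'\big(\operatorname{law}(z_i\mid\omega)\big)\ge R_n-\varepsilon/8. \tag{8}$$

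*Step 3: random configurations.* Given $\omega$, draw $\xi_1,\dots,\xi_r$ independently from $\operatorname{law}(\xi\mid\omega)$. For each $j\in[r]$ and $i\in B$, independently draw $s$ samples $z^i_{j,1},\dots,z^i_{j,s}$ from $\mu^i_{\omega,\xi_j}$. Let $\nu^i_j$ be their empirical distribution, and put $\tau^i=(\nu^i_1,\dots,\nu^i_r)$. Call $i$ *good* if $\tau^i$ is $\delta$-balanced and $\operatorname{val}(\tau^i)\ge R_n-\varepsilon$.

We first bound the value. Given $\omega$, $i$, and $a\in\mathcal A'$, the numbers $\mathbb E_{\nu^i_j}\ell(a,\cdot)$, $j\in[r]$, are i.i.d. in $[0,1]$. Their mean is at least $\mathbb E[\ell(a,z_i)\mid\omega]-\varepsilon/8$. By Hoeffding's maximal inequality, the largest downward deviation of their average over $a\in\mathcal A'$ has expectation at most $\sqrt{\ln K_{\mathcal A}/(2r)}\le\varepsilon/8$. Together with Eq. (8) and $\varphi\ge\varphi'-\varepsilon/8$, this gives $\mathbb E\operatorname{val}(\tau^i)\ge R_n-\varepsilon/2$. Since values lie in $[0,1]$,

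$$\mathbb P\big(\operatorname{val}(\tau^i)\ge R_n-\varepsilon\big)\ge\varepsilon/2 .$$

We next check balance. A variance bound and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathrm{TV}\big(W_{\nu^i_j},W_{\mu^i_{\omega,\xi_j}}\big)\le\tfrac12\sqrt{|\mathcal O|/s}\le\kappa. \tag{9}$$

The annotations are independent given $f$, so $\operatorname{law}(o_i\mid\omega,\xi)=\mathbb E[W_{z_i}\mid\omega,\xi]$. This law is within $\delta/8$ of $W_{\mu^i_{\omega,\xi}}$. For row $j$, the two distances in Eqs. (7) and (9) have expected sum at most $2\kappa$. By Markov's inequality, their sum exceeds $\delta/4$ with probability at most $8\kappa/\delta=\varepsilon/(4r)$. Thus, with probability at least $1-\varepsilon/4$, every $W_{\nu^i_j}$ is within $\delta/2$ of $\operatorname{law}(o_i\mid\omega)$, and $\tau^i$ is $\delta$-balanced. It follows that $\mathbb P(i\text{ is good})\ge\varepsilon/4$.

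*Step 4: simultaneous shattering.* Independently, let $S$ contain each element of $B$ with probability $1/s$. Let $G$ be the number of good indices in $S$. Then $\mathbb EG\ge\varepsilon M/(4s)$, $G\le M$, and $D\le\varepsilon M/(8s)$. Hence

$$\mathbb P(G\ge D)\ge\varepsilon/(8s).$$

Define

$$\mathcal H_j=\big\{(l_i)\in[s]^B:\ (z^i_{j,l_i})_{i\in B}\in\operatorname{supp}P_{\omega,\xi_j}\big\}.$$

Given $(\omega,\xi_j)$, the expectation of $|\mathcal H_j|/s^M$ is $Q(\operatorname{supp}P)$, where $P=P_{\omega,\xi_j}$ and $Q$ is the product of its marginals. By Jensen's inequality,

$$Q(\operatorname{supp}P)\ge e^{-\mathrm{KL}(P\|Q)}\ge1-\mathrm{KL}(P\|Q).$$

By Lemma 2 and Eq. (6), some $\mathcal H_j$ fails to cover $S$ with probability at most $rM^2\ln K/(2T)\le\varepsilon/(16s)$.

Consequently, in some outcome $G\ge D$ and every $\mathcal H_j$ covers $S$. Each vector in $\operatorname{supp}P_{\omega,\xi_j}$ is the rounding of $(f(x_i))_{i\in B}$ for some $f\in\mathcal F$. Any $D$ good indices in $S$ therefore give the required configurations. ∎

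### B. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Apply Lemma 1 with $\delta=1/D$, and use $2n+1+n(n+1)/2\le(n+2)^2$. This gives the lower bound. For the upper bound, apply Lemma 3 with $D=\operatorname{Dim}_v+1$ and $\delta=1/D$. If $R_n-\varepsilon\ge v$, its conclusion contradicts the definition of $\operatorname{Dim}_v$. The number $T+M+U$ is polynomial in the stated quantities. ∎

*Proof of Theorem 1.* Lemma 1 with $D\to\infty$ and $\delta\to0$ shows that $R_n\ge\operatorname{val}(\tau)$ for every balanced shattered $\tau$ and every $n$.

For the converse, fix $\varepsilon$, which fixes $\mathcal A'$ and $r$. Put $s_0=|\mathcal O|+|\mathcal A'|+1$. By Carathéodory's theorem, any row can be replaced by a distribution on at most $s_0$ of its support points, with the same annotation law and the same expected loss for each $a\in\mathcal A'$. This preserves shattering and balance, and it lowers the value by at most $\varepsilon/8$. List each new row by $s_0$ support points, with repetitions if necessary, and by their weights. A configuration is then a point of one compact space, namely the $r$th power of $\mathcal Z^{s_0}$ times the simplex of weights. We give this space the maximum metric.

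For an integer $t$, partition that space into finitely many sets of diameter at most $1/t$. Apply Lemma 3 with $\delta=1/t$ and with $D$ so large that $t$ of the reduced configurations fall in one set. Let $\tau_t$ be one of these. It is $(1/t)$-balanced and has value at least $R_\infty-2\varepsilon$. Moreover, $\mathcal F$ $(2/t)$-shatters $t$ copies of it.

A subsequence of $(\tau_t)$ converges to some $\tau$. By continuity, $\tau$ is balanced and has value at least $R_\infty-2\varepsilon$. Its support points are limits of the listed points of $\tau_t$, so it is shattered. Letting $\varepsilon\to0$ completes the proof. ∎

### C. Proofs of Theorems 3 and 4

For costs in $[0,1]^m$, both $p\mapsto c_b\cdot p$ and $c^*$ are $\frac12$-Lipschitz in the $L_1$-norm on $\Delta$.

*Proof of Theorem 3.* Apply Theorem 1 with $\mathcal Z=\Delta$, $\mathcal F=\mathcal G$, $W_p=p^{\otimes k}$, and $\ell(b,p)=c_b\cdot p-c^*(p)$. Under a row $\mu$, the first annotator's label has law $\mathbb E_\mu p$. All rows of a balanced configuration thus have the same mean $\bar p$, and

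$$\operatorname{val}(\tau)=\frac1r\sum_{j=1}^r\big[c^*(\bar p)-\mathbb E_{\mu_j}c^*(p)\big].$$

If $\tau$ is shattered, so is the support of each row, and each bracket is at most $V(\mathcal G,c)$. Conversely, every one-row configuration is balanced. This proves 1).

The bracket in Eq. (3) equals $\min_b\mathbb E_\mu[c_b\cdot p-c^*(p)]$. It vanishes exactly when one decision is optimal on all of $\operatorname{supp}\mu$, which proves 2).

For 3), take the loss $\|a-p\|_1$. The uniform distribution on a shattered pair $\{p,p'\}$ has value $\|p-p'\|_1/2>0$. If no pair is shattered, all rows are point masses. Balance makes them equal, so the value is zero. ∎

*Proof of Theorem 4.* We make the objective a hidden part of the state. Let $\mathcal A\subseteq\Delta$ be a finite $\varepsilon/2$-net in the $L_1$-norm. For an objective $c$ with a rule for ties, let $b(a)$ be its decision at $a$. Define its descriptor by

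$$\theta=\big((\theta_a)_{a\in\mathcal A},\theta_*,\theta_V\big)=\big((c_{b(a)})_{a\in\mathcal A},\ c^*,\ V(\mathcal G,c)\big).$$

The closure $\Theta$ of all descriptors in the supremum metric is compact by the Arzelà–Ascoli theorem. Let $\mathcal Z=\Delta\times\Delta\times\Theta$. Let $\mathcal F$ consist of all maps $x\mapsto(\eta(x),g(x),\theta)$ with $\eta$ arbitrary, $g\in\mathcal G$, and $\theta\in\Theta$. At the state $(p,p',\theta)$, the annotation is one label drawn from $p$, and the loss is

$$\ell(a,(p,p',\theta))=\theta_a\cdot p-\theta_*(p)-\theta_V-\|p-p'\|_1 .$$

This loss is bounded and continuous, so Theorem 1 applies.

Consider a balanced shattered configuration. All rows have the same mean $\bar p$ of $p$. Choose $a\in\mathcal A$ within $\varepsilon/2$ of $\bar p$, and fix a row $\mu$. Every $f\in\mathcal F$ has a constant third coordinate, so Definition 2 with $D=2$ shows that $\theta$ is constant on $\operatorname{supp}\mu$. Also, $\mathcal G$ shatters the support of the $p'$-marginal of $\mu$. Let $\bar p'$ be its mean. For the descriptor of any objective $c$, we have $c_{b(a)}\cdot\bar p\le c^*(\bar p)+\varepsilon/2$ and

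$$c^*(\bar p)-\mathbb E_\mu c^*(p)\le c^*(\bar p')-\mathbb E_\mu c^*(p')+\mathbb E_\mu\|p-p'\|_1\le V(\mathcal G,c)+\mathbb E_\mu\|p-p'\|_1 .$$

Hence $\mathbb E_\mu\ell(a,(p,p',\theta))\le\varepsilon/2$ for every descriptor $\theta$, and by continuity for every $\theta\in\Theta$.

The same action serves all rows, so $R_\infty\le\varepsilon/2$. For some $n$, a learner therefore has expected loss at most $\varepsilon$ for all $\eta$, $g$, $\theta$, and $\mathcal D_{\mathcal X}$. This is Eq. (4). ∎

### D. Proof of Theorem 5

*Upper bound.* We extend the disambiguation argument of [9] from pairs of labels to families of lists. Assume that $D=\operatorname{MD}_\rho(\mathcal G)$ is finite. There are at most $K=(m+1)^\lambda$ lists. Any family with empty intersection has a subfamily of at most $\lambda+1$ lists with empty intersection: take one list other than $\mathcal Y$ and, for each of its labels, a list that omits it.

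Fix $x_1,\dots,x_N$. A *witness* is a set $S\subseteq[N]$ together with, for each $i\in S$, a family $\mathcal B_i$ of at most $\lambda+1$ lists with empty intersection. A nonempty set $\mathcal H$ of list sequences *realizes* the witness if its projection on $S$ contains $\prod_{i\in S}\mathcal B_i$. Let $\Phi_i(\mathcal H)$ count the realized witnesses with $S\subseteq\{i,\dots,N\}$, including the empty one, and put $\Phi_i(\emptyset)=0$. For $\mathcal H_0=\{(T_\rho(g(x_i)))_{i\le N}:g\in\mathcal G\}$, every realized witness has $|S|\le D$. Hence $\Phi_1(\mathcal H_0)\le(2NK^{\lambda+1})^D$.

At position $i$, let $\mathcal H_B$ consist of the sequences in $\mathcal H$ whose $i$th list is $B$. Call $B$ *heavy* if $\Phi_{i+1}(\mathcal H_B)>\frac{\lambda}{\lambda+1}\Phi_i(\mathcal H)$. We claim that some label belongs to all heavy lists.

Otherwise, some $w$ heavy lists have empty intersection, where $2\le w\le\lambda+1$. Let $\alpha=\Phi_{i+1}(\mathcal H)$, and let $\beta$ count the witnesses after position $i$ that all $w$ corresponding sections realize. Each of these extends to a witness containing $i$, so $\Phi_i(\mathcal H)\ge\alpha+\beta$. Summing over the $w$ lists gives

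$$\sum_B\Phi_{i+1}(\mathcal H_B)\le(w-1)\alpha+\beta\le(w-1)\,\Phi_i(\mathcal H).$$

Thus one of the lists is not heavy, which proves the claim.

Given $g\in\mathcal G$, scan the positions in order, starting from $\mathcal H=\mathcal H_0$. At position $i$, propose the first label that belongs to all heavy lists. If it lies outside $B=T_\rho(g(x_i))$, replace it by the first label of $B$, and replace $\mathcal H$ by $\mathcal H_B$. The potential $\Phi$ never increases and stays at least 1. Each correction multiplies it by at most $\lambda/(\lambda+1)$. There are therefore at most $E=(\lambda+1)D\ln(2NK^{\lambda+1})$ corrections.

The final label sequence is determined by the pairs $(i,B)$ at the corrections. The set $\mathcal C$ of all such sequences satisfies

$$\ln|\mathcal C|\le E\ln(2NK)\le\lambda^2(\lambda+1)^2D\ln^2\big(2(m+1)N\big).$$

For every $g$, some member of $\mathcal C$ lies in $T_\rho(g(x_i))$ at every position. Its conditional excess error at $x_i$ is at most $2\rho+\|g(x_i)-\eta(x_i)\|_1$.

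The learner inserts the test instance at a uniformly random position and builds $\mathcal C$ from the instances alone. It then predicts by exponential weights over $\mathcal C$, using the labels at the earlier positions. For losses in $[0,1]$, suitably tuned exponential weights have expected regret at most $\sqrt{(N/2)\ln|\mathcal C|}$ over $N$ rounds [25, Theorem 2.2]. Dividing by $N$ and taking expectations gives the bound.

*Lower bound.* Take instances and families as in the definition of $\operatorname{MD}_\rho$, with $D\ge8(\lambda+1)(kn+1)\ln m$ and $|\mathcal B_i|\le\lambda+1$. Draw $B_i\in\mathcal B_i$ uniformly and independently, and let $\eta\in\mathcal G$ realize these lists. Let $\mathcal D_{\mathcal X}$ be uniform on the instances.

A fixed classifier misses each $B_i$ independently with probability at least $1/(\lambda+1)$. By the Chernoff bound, it misses fewer than $D/(2(\lambda+1))$ lists with probability at most $e^{-D/(8(\lambda+1))}\le m^{-kn-1}$. Fix the training instances and the learner's randomness, which are independent of $\eta$. The learner can then output at most $m^{kn}$ classifiers. With probability at least $1/2$, all of them miss at least $D/(2(\lambda+1))$ lists. Each miss has conditional excess error above $\rho$, which proves the bound. ∎

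### E. Proof of Theorem 6

Identify $\Delta$ with $[0,1]$, so that the $L_1$ distance is twice the absolute difference. Apply Theorem 1 to the states $(p,p')=(\eta(x),g(x))$ and the loss $|a-p|-|p'-p|$. By the hypotheses, a configuration is shattered exactly when $p'$ is constant in each row. It is balanced exactly when the rows have the same first $k$ moments of $p$.

*Upper bound.* Jackson's theorem states that every 1-Lipschitz function on $[0,1]$ is uniformly within $C/k$ of a polynomial of degree at most $k$, for an absolute constant $C$. So for each $a$, the values of $\mathbb E|a-p|$ in any two rows differ by at most $2C/k$. A median of $p$ in the first row therefore has expected loss at most $4C/k$ in every row.

*Lower bound.* The Fejér kernel

$$F(\vartheta)=\left(\frac{\sin((k+1)\vartheta/2)}{(k+1)\sin(\vartheta/2)}\right)^2$$

is a trigonometric polynomial of degree $k$ with mean $1/(k+1)$. For $i=0,\dots,2k+1$, put $\vartheta_i^\pm=(i\pm\frac14)\pi/(k+1)$. Let $\mu_\pm$ assign mass $F(\vartheta_i^\pm)/2$ to $p=(1+\sin\vartheta_i^\pm)/2$. Averaging over $2k+2$ equally spaced angles is exact for trigonometric polynomials of degree at most $2k+1$. Hence $\mu_+$ and $\mu_-$ are probability distributions with the same first $k$ moments. They are mirror images about $1/2$, so $a=1/2$ is optimal for their mixture.

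Let $\gamma=\frac12\sin\vartheta_0^+\ge1/(4(k+1))$, and attach $p'=\frac12\pm\gamma$ to the row $\mu_\pm$. Under $\mu_+$, the nodes $i=0,1$ satisfy $p\ge\frac12+\gamma$. Their total mass is at least

$$\frac12\left[\left(\frac{\sin(\pi/8)}{\pi/8}\right)^2+\left(\frac{\sin(5\pi/8)}{5\pi/8}\right)^2\right]>0.58 .$$

The value of the configuration is therefore

$$\mathbb E_{\mu_+}\big[\,|p-\tfrac12|-|p-\tfrac12-\gamma|\,\big]\ge(0.58-0.42)\,\gamma\ge\frac{0.04}{k+1}. \qquad ∎$$

### F. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We adapt the kind of example that defeats empirical risk minimization for partial concepts [9]. Let $\mathcal X$ be a disjoint union of blocks $X_t$ of size $2t$, for $t\ge2$. For each set $S$ that is half of some block, let $g_S=[1,0]^\top$ on $S$. At every other instance, lying in $X_t$ say, let $g_S=[\frac12-\frac1t,\frac12+\frac1t]^\top$.

Shattering two or more distributions requires arbitrarily many distinct instances, and hence arbitrarily large blocks. Such a set is contained in $\{[1,0]^\top,[\frac12,\frac12]^\top\}$, where $y_1$ is a common top label. So $V=0$.

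Now let $S$ be a uniformly random half of $X_t$, let $\eta=g_S$, and let $\mathcal D_{\mathcal X}$ be uniform on $S$. The Bayes error is zero, and an output $g_{S'}$ errs outside $S'$. Given the training set, an unseen test instance is uniform on at least $2t-n$ points of $X_t$. The test instance therefore lies in $S'$ with probability at most $n/t+t/(2t-n)$, which tends to $1/2$ as $t\to\infty$. ∎

*Proof of Proposition 2.* We use secret sharing [26]. Let $\mathcal X$ be a disjoint union of blocks $X_t$ of size $t$. For each $t$, fix a prime field with more than $2^t+k+1$ elements, and encode the maps $h:X_t\to\{y_1,y_2\}$ as distinct field elements. A member of the model is given by $t$, $h$, and polynomials $Q_x$, $x\in X_t$, of degree at most $k$ whose constant term encodes $h$. At $x\in X_t$, it puts mass $2/3$ on $h(x)$ and spreads mass $1/3$ uniformly over the labels $(t,u,Q_x(u))$, $u\in[k+1]$. Elsewhere it puts all its mass on $y_1$.

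With $k+1$ annotators, each example in $X_t$ reveals all $k+1$ evaluations with a probability $\beta_k>0$ that depends only on $k$. These evaluations determine $t$ and $h$. Predicting $y_1$ unless this happens has expected excess error at most $\max_{\alpha\in[0,1]}\alpha(1-\beta_k\alpha)^n$, which tends to zero.

With $k$ annotators, draw $h$ and all nonconstant coefficients uniformly and independently, and let $\mathcal D_{\mathcal X}$ be uniform on $X_t$. As $t\to\infty$, the training and test instances are distinct with probability tending to one. On this event at most $k$ evaluations of each polynomial are seen, and these are independent of $h$. The value of $h$ at the test instance is then uniform given the data. Every prediction is correct with probability at most $1/3$, whereas the Bayes classifier is correct with probability $2/3$. ∎
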